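# A Long-Horizon Separation Principle for Distributionally Robust System Level Synthesis With Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to terms sublinear in the horizon $T$, which worst-case expected costs and constraint levels can be guaranteed for a linear system under both unmodeled dynamics and distributional ambiguity. The nominal model is in innovation form, is stabilizable, and has a stable predictor. The unmodeled dynamics are causal, possibly nonlinear operators of bounded 1-norm gain that enter with the innovations. The conditional laws of the innovations stay, on average, within a fixed positive 1-Wasserstein distance of given finitely supported laws. The cost and the constraints are sums of convex stage functions, each within a constant of a nonnegative sublinear function, and the cost is coercive.

A single convex program then describes the guarantees of all causal output feedback policies, including nonlinear and randomized ones. At cost levels of order $T$, it is necessary up to $O(T^{2/3})$ and sufficient up to $O(T^{5/6})$. It separates into a nominal stochastic control problem and deterministic impulse responses, which a causal rounding filter combines into one controller. Without constraints, nominal control with a 1-norm input penalty is minimax optimal up to $O(T^{2/3})$ whenever the mismatch gain is below an explicit margin. At or above that margin, no policy has bounded average cost. Affine policies can lose an unbounded factor.

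## I. Introduction

A controller designed from data must tolerate errors in both the dynamics and the disturbance law. Robust control treats the first through gain bounds, and distributionally robust optimization treats the second through ambiguity sets [4]. Under feedback the two interact. A disturbance provokes a control action, and the model error turns that action into another disturbance.

Micheli, Tsiamis and Lygeros [2] studied this interaction through system level synthesis (SLS) [3]. Li et al. [1] extended their approach to innovation-form models and affine output feedback. Both works bound the closed-loop distribution shift by a small-gain argument, which yields sufficient conditions for a restricted class of policies. The program in [1] is convex once two scalars are fixed, and these are found by a grid search. Neither work says what an unrestricted controller could guarantee, or how much nominal performance must be given up for robustness.

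Exact solutions over all policies are known in other settings. They cover quadratic costs with relative entropy constraints [5] or 2-Wasserstein ambiguity [6]–[8], and affine rewards with decomposable ambiguity in the system coefficients [9]. The closest result is due to Gao, Arora and Huang [10]. For multistage linear programs with right-hand-side ambiguity of order one, they show that robustness adds a term linear in the radius and leaves the nominal solution unchanged. Their problem has neither unmodeled dynamics nor worst-case expectation constraints. Necessity of small-gain conditions is known for linear loops under deterministic criteria [11], [12].

Our problem raises three further difficulties: 1) the size of the perturbation depends on the policy; 2) the mismatch has memory, and can release the effect of many inputs at once; 3) the cost and the constraints have different worst cases, which the controller cannot identify in advance. Under the assumptions of Section II, we obtain the following results.

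- A causal filter makes any nominal policy robust. With a single objective, it preserves the nominal value of the input-penalized cost and attains the best deterministic gain (Theorem 1).
- Every causal policy whose worst-case cost is $O(T)$ yields a feasible point of one convex program, up to $O(T^{2/3})$ (Theorem 2). Conversely, every feasible point of cost $O(T)$ is achieved up to $O(T^{5/6})$ (Theorem 3).
- Without constraints, we obtain the exact robustness margin and, below it, a controller that is minimax optimal up to $O(T^{2/3})$ and does not depend on the Wasserstein radius (Corollary 1).
- Affine policies lose an unbounded factor, already for a first-order plant (Proposition 1).

Our formulation is not identical to that of [1]. The reference law is a product, the mismatch is measured in innovation coordinates, and the constraints are cumulative. For the smaller class of linear mismatch operators, we prove matching bounds only in two special cases, although the robustness margin is exact in general. Remarks 1 and 4 give the details.

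Several ingredients come from earlier work. Splitting a disturbance between two closed-loop responses is the idea of tube control [13] and of the blended SLS controllers of Yu and Ho [14], who use a fixed projection. Our filter uses the method of conditional expectations [15] instead. Perturbations that store a signal and reinject it later go back to necessity proofs such as [11]. The link between columnwise uncertainty and a 1-norm penalty is known in regression [16].

Section II states the problem and Section III constructs the controller. Section IV proves the characterization, Section V gives an example, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the 1-norm of a vector or sequence, or the induced 1-norm of a matrix. Boldface denotes a sequence over the horizon, and $z_{0:t}=(z_0,\dots,z_t)$. The 1-Wasserstein distance for $\|\cdot\|$ is $d_W$. The set of the $2q$ signed coordinate vectors of $\mathbb R^q$ is $\mathcal E$. The sign function acts componentwise, and $\mathbf 1$ is the all-ones vector.

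## II. Problem Formulation

For $t=0,\dots,T-1$ and a given $x_0$, the nominal model is

$$
x_{t+1}=Ax_t+Bu_t+Lw_t,\qquad y_t=Cx_t+Du_t+w_t, \tag{1}
$$

with $y_t\in\mathbb R^q$. Write $\eta_t=(y_t,u_t)$. Here $x_t$ is the state of the nominal predictor and $w_t$ is its prediction error. Both can be computed from measurements, since

$$
x_{t+1}=(A-LC)x_t+(B-LD)u_t+Ly_t. \tag{2}
$$

For the true plant, $w_t=e_t+v_t$, where $e_t$ is the innovation and $v_t$ is caused by model mismatch. A *policy* chooses $u_t$ as a Borel function of $y_{0:t-1}$ and of a random seed independent of $\mathbf e$.

*Definition 1 (Mismatch).* Fix $\gamma_1,\gamma_2,\gamma_3\ge0$. The class $\mathcal D$ consists of the Borel maps $v_t=\Delta_t(u_{0:t},e_{0:t})$ that satisfy, for all sequences and all $t$,

$$
\|v_{0:t}\|\le\gamma_1\|u_{0:t}\|+\gamma_2\|e_{0:t}\|+\gamma_3. \tag{3}
$$

The subclass $\mathcal D_{\rm lin}$ consists of the maps $\mathbf v=\Delta\mathbf u+\tilde\Theta\mathbf e+\tilde{\mathbf y}_0$, where $\Delta$ and $\tilde\Theta$ are block lower triangular, $\|\Delta\|\le\gamma_1$, $\|\tilde\Theta\|\le\gamma_2$ and $\|\tilde{\mathbf y}_0\|\le\gamma_3$.

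*Definition 2 (Ambiguity).* Given reference laws $\mu_t$, the set $\mathcal P$ consists of the laws $\mathbb P$ of $\mathbf e$ for which

$$
\mathbb E\sum_{t<T}d_W\big(\mathbb P(e_t\in\cdot\mid e_{0:t-1}),\mu_t\big)\le T\kappa. \tag{4}
$$

A *scenario* is an element of $\mathcal P\times\mathcal D$. In the *nominal scenario*, $\mathbf v=0$ and $\mathbf e$ has law $\mu=\bigotimes_t\mu_t$.

The stage cost is $h_t^0$, and the stage constraint functions are $h_t^1,\dots,h_t^r$.

**Assumption 1:** $A-LC$ is Schur stable, and $A+BK_s$ is Schur stable for some $K_s$.

**Assumption 2:** $\kappa>0$, and each $\mu_t$ has a finite support $S_t$ contained in a fixed bounded set.

**Assumption 3:** Each $h_t^k$ is convex. There are a constant $c_0$ and finite sublinear functions $\ell^k\ge0$ with $|h^k_t-\ell^k|\le c_0$. Moreover, $\ell^0(\eta)>0$ for $\eta\ne0$.

For example, $\mu_t$ may be the empirical law of sampled innovations. Assumption 3 allows norm and Huber costs with bounded references, and constraint functions that measure a violation minus a tolerance.

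For a policy $\pi$, define

$$
J^k(\pi)=\sup_{\mathcal P\times\mathcal D}\ \mathbb E\sum_{t<T}h^k_t(\eta_t). \tag{5}
$$

Define $J^k_{\rm lin}$ in the same way with $\mathcal D_{\rm lin}$. A vector $a=(a^0,\dots,a^r)$ is *achievable* if some policy has $J^k\le a^k$ for all $k$. The optimal control problem is

$$
V_T=\inf\{J^0(\pi): J^k(\pi)\le0,\ k=1,\dots,r\}. \tag{6}
$$

Below, $M$ is an arbitrary fixed number, and $c$ is a constant that may change between occurrences. It depends on the model, $x_0$, $r$, the $\gamma_i$, $M$ and the data in Assumptions 1–3. It does not depend on $T$ or on the number of samples. The same holds for the threshold implied by "large $T$."

Two facts will be used repeatedly. First, convexity gives $h_t^k(\eta+\zeta)-h_t^k(\eta)\le[h_t^k(\eta+s\zeta)-h_t^k(\eta)]/s$ for $s\ge1$. Letting $s\to\infty$,

$$
h^k_t(\eta+\zeta)\le h^k_t(\eta)+\ell^k(\zeta). \tag{7}
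$$

In particular, the stage functions are uniformly Lipschitz. Second, coercivity of $\ell^0$ and stability of (2) give

$$
\mathbb E\sum_th_t^0(\eta_t)\le MT\ \Longrightarrow\ \mathbb E\big(\|x_{0:T}\|+\|\boldsymbol\eta\|+\|\mathbf w\|\big)\le cT. \tag{8}
$$

**Remark 1:** Stacking (1) gives $\mathbf y=\hat{\mathbf G}\mathbf u+\hat{\mathbf y}_0+\hat\Theta\mathbf w$. The three model errors of [1] therefore appear in $\mathbf v$ multiplied by $\hat\Theta^{-1}$, whose norm is bounded uniformly in $T$. Our $\gamma_i$ bound the errors after this multiplication.

The set $\mathcal P$ lies in the Wasserstein ball of radius $T\kappa$ around $\mu$, and it contains every product law in that ball. For an affine policy and a mismatch in $\mathcal D_{\rm lin}$, the two sets give the same worst case. Indeed, the cost is then convex in $\mathbf e$, so its supremum over the ball is the nominal mean plus $T\kappa$ times its Lipschitz constant [4, Thm. 6.3]. This value is approached by moving a small mass far along one coordinate, which preserves independence.

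## III. System Level Synthesis With a Rounding Filter

### A. Nominal Policies and Impulse Responses

A *nominal policy* $\pi$ assigns an input to each history in $S_0\times\dots\times S_{t-1}$. Nominal policies form a finite-dimensional vector space. The trajectory $\boldsymbol\eta^\pi(\mathbf e)$ of (1) with $\mathbf w=\mathbf e$ is affine in $\pi$. Hence the functions

$$
H^k(\pi)=\mathbb E_\mu\sum_th^k_t(\eta^\pi_t),\qquad U(\pi)=\mathbb E_\mu\|\mathbf u^\pi\|
$$

are convex. We also set

$$
\varrho=(1+\gamma_2)T\kappa+\gamma_2\,\mathbb E_\mu\|\mathbf e\|+\gamma_3. \tag{9}
$$

For $b\in\mathbb R^q$, let $\mathcal Z(b)$ be the set of summable output-input trajectories $\zeta=(\zeta_t)_{t\ge0}$ of (1) with

$$
x_0=0,\qquad u_0=0,\qquad w_0=b,\qquad w_t=0\quad(t\ge1).
$$

Such trajectories are the columns of an SLS system response. Write $\zeta_u$ for the input part of $\zeta$, and $\ell^k(\zeta)=\sum_t\ell^k(\zeta_t)$.

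**Lemma 1:** Let $\tilde x_t$, $\tilde\eta_t=(\tilde y_t,\tilde u_t)$ and $w_t$ be sequences on a finite or infinite horizon. Define their *defect* by

$$
\epsilon=\|x_0-\tilde x_0\|+\sum_t\Big(\|\tilde x_{t+1}-A\tilde x_t-B\tilde u_t-Lw_t\|+\|\tilde y_t-C\tilde x_t-D\tilde u_t-w_t\|\Big).
$$

Under $u_t=\tilde u_t+K_s(x_t-\tilde x_t)$, the trajectory of (1) satisfies

$$
\sum_t\|x_t-\tilde x_t\|+\sum_t\|\eta_t-\tilde\eta_t\|\le c_s\epsilon,
$$

where $c_s$ depends only on the model and $K_s$.

**Proof:** The difference $x_t-\tilde x_t$ obeys the stable recursion with matrix $A+BK_s$, driven by the state defects. The difference $\eta_t-\tilde\eta_t$ is a fixed linear function of $x_t-\tilde x_t$ and the output defect. $\square$

### B. Making a Nominal Policy Robust

Suppose that numbers $\lambda^k>0$ and responses $\zeta^d\in\mathcal Z(d)$ satisfy

$$
\ell^k(\zeta^d)+\lambda^k\gamma_1\|\zeta_u^d\|\le\lambda^k\qquad(d\in\mathcal E,\ k=0,\dots,r). \tag{10}
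$$

The number $\lambda^k$ is the price of a unit perturbation. It covers both the response and the further perturbations that the response causes. Define

$$
f_t^k(\eta)=h_t^k(\eta)+\lambda^k\gamma_1\|u\|,\qquad F_\pi^k(\mathbf e)=\sum_tf^k_t(\eta_t^\pi(\mathbf e)).
$$

Fix a nominal policy $\pi$ and numbers $\beta^k$, and let

$$
\Psi(\mathbf e)=\max_k\frac{F^k_\pi(\mathbf e)-\beta^k}{\lambda^k},\qquad W_t(e_{0:t})=\mathbb E_\mu[\Psi\mid e_{0:t}],\qquad W_{-1}=\mathbb E_\mu\Psi.
$$

After observing $w_t$, the filter rounds it to a support point, breaking ties in a fixed order:

$$
\hat e_t\in\arg\min_{e\in S_t}\big\{W_t(\hat e_{0:t-1},e)+\|w_t-e\|\big\}. \tag{11}
$$

Taking positive and negative parts, write $w_t-\hat e_t=\sum_{d\in\mathcal E}\omega_{t,d}\,d$, with $\omega_{t,d}\ge0$ and $\sum_d\omega_{t,d}=\|w_t-\hat e_t\|$. The controller is

$$
u_t=\pi_t(\hat e_{0:t-1})+\sum_{\tau<t}\sum_{d\in\mathcal E}\omega_{\tau,d}\,\zeta^d_{u,t-\tau}. \tag{12}
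$$

**Theorem 1:** Under Assumptions 1–3 and (10), the policy (11)–(12) satisfies, for every $T$ and every $k$,

$$
J^k\le\beta^k+\lambda^k\big(\varrho+\mathbb E_\mu\Psi\big). \tag{13}
$$

In particular, if $r=0$, then $J^0\le H^0(\pi)+\lambda^0\big(\varrho+\gamma_1U(\pi)\big)$.

**Proof:** Fix a scenario. Enlarge the probability space with variables $e_t^\circ\in S_t$ as follows. Given $(e_{0:t-1},e^\circ_{0:t-1})$, let $(e_t,e_t^\circ)$ be an optimal coupling of the two laws in (4). These couplings can be chosen measurably [17, Cor. 5.22]. Then $e^\circ_t$ has conditional law $\mu_t$, and $\mathbb E\|\mathbf e-\mathbf e^\circ\|\le T\kappa$. By (3),

$$
\|\mathbf w-\mathbf e^\circ\|-\gamma_1\|\mathbf u\|\le(1+\gamma_2)\|\mathbf e-\mathbf e^\circ\|+\gamma_2\|\mathbf e^\circ\|+\gamma_3. \tag{14}
$$

The right-hand side has expectation at most $\varrho$.

By linearity, the closed-loop trajectory is $\boldsymbol\eta^\pi(\hat{\mathbf e})$ plus the shifted responses $\zeta^d$ with weights $\omega_{\tau,d}$. Using (7), (10) and $\ell^k\ge0$,

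$$
\sum_tf_t^k(\eta_t)\le F^k_\pi(\hat{\mathbf e})+\lambda^k\|\mathbf w-\hat{\mathbf e}\|\le\beta^k+\lambda^k\big(\Psi(\hat{\mathbf e})+\|\mathbf w-\hat{\mathbf e}\|\big). \tag{15}
$$

Comparing the minimizer in (11) with $e_t^\circ$ gives

$$
W_t(\hat e_{0:t})-W_{t-1}(\hat e_{0:t-1})+\|w_t-\hat e_t\|\le m_t+\|w_t-e_t^\circ\|,
$$

where $m_t=W_t(\hat e_{0:t-1},e_t^\circ)-W_{t-1}(\hat e_{0:t-1})$. The variable $m_t$ is bounded. It has mean zero, because $\hat e_{0:t-1}$ is determined by $e_{0:t-1}$.

Sum over $t$, insert the result in (15), and subtract $\lambda^k\gamma_1\|\mathbf u\|$ from both sides. On every path,

$$
\sum_th_t^k(\eta_t)\le\beta^k+\lambda^k\Big(\mathbb E_\mu\Psi+\sum_tm_t+\|\mathbf w-\mathbf e^\circ\|-\gamma_1\|\mathbf u\|\Big).
$$

Taking expectations and using (14) proves (13). For $r=0$, take $\beta^0=\mathbb E_\mu F^0_\pi$, so that $\mathbb E_\mu\Psi=0$. $\square$

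**Remark 2:** The nominal policy needs no gain bound and no continuity. The filter uses none of $\kappa$, $\gamma_2$ and $\gamma_3$. If each $W_t$ is evaluated with error at most $\epsilon$, the same proof adds $2\lambda^kT\epsilon$ to (13).

## IV. Distributionally Robust SLS Design and Its Convex Characterization

### A. Convex Formulation

We call $a$ *certified* if there are a nominal policy $\pi$ and, for each $d\in\mathcal E$, a scalar $s_d$ and a response $\zeta^d\in\mathcal Z(s_dd)$ such that

$$
H^k(\pi)+\ell^k(\zeta^d)\le a^k\qquad(d\in\mathcal E,\ k=0,\dots,r), \tag{16a}
$$

$$
\varrho+\gamma_1U(\pi)+\gamma_1\|\zeta^d_u\|\le s_d\qquad(d\in\mathcal E). \tag{16b}
$$

These conditions are jointly convex in all the variables, including $a$. They replace the whole uncertainty by one impulse, whose size $s_d$ accounts for the nominal input and for the response to the impulse itself. Let

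$$
P_T=\inf\{a^0:(a^0,0,\dots,0)\text{ is certified}\}.
$$

### B. Necessity

**Theorem 2:** Let Assumptions 1–3 hold, let $a^0\le MT$, and let $T$ be large.

1. If $a$ is achievable, then $a+cT^{2/3}\mathbf 1$ is certified.
2. If a policy satisfies only $J^k_{\rm lin}\le a^k$ for all $k$, the same conclusion holds with $\mathbb E_\mu\|\mathbf e\|$ in (9) replaced by $\|\mathbb E_\mu\mathbf e\|$, and $U(\pi)$ in (16b) replaced by $\|\mathbb E_\mu\mathbf u^\pi\|$.

**Proof:** Fix a policy achieving $a$, and let $\bar e_t$ be the mean of $\mu_t$. By (8), there is a constant $c_1\ge1$ such that, in every scenario,

$$
\sum_{t<T}\mathbb E\big(\|x_t\|+\|\eta_t\|+\|w_t-\bar e_t\|\big)\le c_1T. \tag{17}
$$

Put $\theta=T^{1/3}$ and $n=\lceil2c_1T^{2/3}\rceil+1$. Bars will denote expectations. By linearity, mean trajectories satisfy (1).

*Step 1: The nominal policy.* Consider the nominal scenario. By (17), some $t_0\in[T-2n,T-n)$ has $\mathbb E\|x_{t_0}\|+\mathbb E\|u_{t_0}\|\le\theta$. Let $\pi^\circ$ apply the given inputs, averaged over the seed, for $t<t_0$, and apply $K_sx_t$ from then on. Write $p^k=\mathbb E\sum_{t<t_0}h_t^k(\eta_t)$. Jensen's inequality and stability of $A+BK_s$ give

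$$
H^k(\pi^\circ)\le p^k+cn,\qquad U(\pi^\circ)\le\sum_{t<t_0}\mathbb E\|u_t\|+cn. \tag{18}
$$

Set $R=\varrho+\gamma_1U(\pi^\circ)$. Note that $R\ge\kappa T$, and that $\pi^\circ$ does not depend on $d$.

*Step 2: A sequence of impulses.* Fix $d\in\mathcal E$. We construct scenarios $1,2,\dots$ recursively. In all of them the innovations are independent with laws $\mu_t$, except that $e_{t_0}$ is shifted by $T\kappa d$. This law satisfies (4).

In scenario $i$, the mismatch vanishes except at times $t_0<\dots<t_{i-1}$, where

$$
v_{t_0}=d\Big(\gamma_1\sum_{t<t_0}\|u_t\|+\gamma_2\sum_{t\le t_0}\|e_t\|\Big),\qquad
v_{t_j}=d\,\gamma_1\!\!\sum_{t_{j-1}\le t<t_j}\!\!\operatorname{sign}(\bar u_t)^{\mathsf T}u_t\quad(j\ge1). \tag{19}
$$

The signs are deterministic and are computed in scenario $j$. Each input is used at most once, so (3) holds. The mean $\bar w_t$ equals $\bar e_t+b_jd$ at $t=t_j$ and $\bar e_t$ at all other times, where

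$$
b_0\ge R-cn,\qquad b_j=\gamma_1\sum_{t_{j-1}\le t<t_j}\|\bar u_t\|\quad(j\ge1). \tag{20}
$$

The bound on $b_0$ follows from (9), (18) and $\mathbb E\|e_{t_0}\|\ge T\kappa-c$.

Call a time *quiet* if $\|\bar x_t\|+\|\bar u_t\|\le\theta$. In scenario $i$, let $t_i$ be the first quiet time after $t_{i-1}$, and define $b_i$ by (20). If $b_i\le n$, stop and set $\nu=i$. Otherwise, add the impulse at $t_i$ to obtain scenario $i+1$. Since the policy is strictly causal, this does not change $x_t$ or $u_t$ for $t\le t_i$.

We must check that $t_i<T$ exists. In scenario $i$ we have $b_1,\dots,b_{i-1}>n$, so (17) gives $i-1\le c_1T/n\le\theta$. It also shows that at most $c_1T^{2/3}$ times are not quiet. The interval $(t_0,T)$ contains at least $n>c_1T^{2/3}+\theta$ times. The only quiet times in $(t_0,t_{i-1}]$ are $t_1,\dots,t_{i-1}$. Hence a further quiet time exists, and the construction stops with $\nu\le\theta+1$.

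*Step 3: Combining the segments.* Work in scenario $\nu$. For each $j<\nu$, shift the mean trajectory on $[t_j,t_{j+1})$ to start at time zero, and extend it by zeros. Add these $\nu$ sequences, and reset the initial state and initial input of the sum to zero.

Let $s=\sum_{j<\nu}b_j$, and compare the sum with (1) for $x_0=0$ and a single impulse $w_0=sd$. The defects have two sources: the means $\bar e_t$ at no more than $2n$ times, and the states and inputs at the quiet times $t_0,\dots,t_\nu$. Their total is at most $c(n+\nu\theta)\le cn$. Lemma 1 therefore gives a response $\zeta\in\mathcal Z(sd)$ within distance $cn$ of the sum.

Sublinearity, Jensen's inequality and $\ell^k\ge0$ yield

$$
\ell^k(\zeta)\le\sum_{t_0\le t<T}\mathbb E\,\ell^k(\eta_t)+cn\le a^k-p^k+cn. \tag{21}
$$

The last step uses that scenario $\nu$ agrees with the nominal scenario before $t_0$. Also, by (20) and $b_\nu\le n$,

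$$
\gamma_1\|\zeta_u\|\le\sum_{j=1}^{\nu}b_j+cn=s-b_0+b_\nu+cn\le s-R+c_2n
$$

for a constant $c_2$.

For large $T$ we have $c_2n\le R/2$. Multiply $(s,\zeta)$ by $R/(R-c_2n)\le1+cn/T$. The result satisfies (16b). By (17), $\|\zeta\|\le cT$, so this scaling increases $\ell^k(\zeta)$ by at most $cn$. Together with (18) and (21), this gives (16a) for $a+cn\mathbf 1$ and proves part 1.

For part 2, replace $\|u_t\|$ and $\|e_t\|$ in the formula for $v_{t_0}$ by $\operatorname{sign}(\bar u_t)^{\mathsf T}u_t$ and $\operatorname{sign}(\mathbb Ee_t)^{\mathsf T}e_t$. The mismatch is then linear and causal. Each column of $\Delta$ or $\tilde\Theta$ has at most one nonzero entry, of magnitude $\gamma_1$ or $\gamma_2$ respectively. Thus all the scenarios use $\mathcal D_{\rm lin}$. The bound $b_0\ge R-cn$ holds with the stated replacements in $R$, and the rest of the proof is unchanged. $\square$

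### C. Sufficiency

When there are constraints, the term $\mathbb E_\mu\Psi$ in (13) measures the fluctuations of the nominal costs. These can be of order $T$ for a general nominal policy. The next lemma reduces them at a small price.

**Lemma 2:** Let Assumptions 1–3 hold. Let $0\le\lambda^k\le M$, let $H^0(\pi)\le MT$, and let $n$ be an integer with $1\le n\le\sqrt T$. There are a nominal policy $\pi'$ and numbers $\beta^k\le\mathbb E_\mu F_\pi^k+cT/n$ such that

$$
\mathbb E_\mu\max_k\big(F^k_{\pi'}-\beta^k\big)_+\le cn\sqrt T.
$$

**Proof:** All expectations are under $\mu$.

*Step 1: Independent blocks.* By (8), some residue class modulo $n$ has $\sum\mathbb E\|x_t\|\le cT/n$, where the sum runs over the times $t\le T$ in that class. These times delimit blocks $I_j$ of length $n$. Fewer than $2n$ times lie outside the blocks.

A *plan* for $I_j$ consists of a deterministic initial state $z$ and inputs that depend only on earlier innovations of that block. Let $z^+$ be its terminal state, and put

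$$
Y_j^k=\sum_{t\in I_j}f_t^k(\eta_t)+c_3\big(\|z\|+\|z^+\|\big).
$$

Here $c_3$ is $c_s$ times a common Lipschitz constant of the $f_t^k$. Note that $Y_j^k\ge-c_0n$.

By independence, conditioning the trajectory of $\pi$ on the innovations of $I_j$ gives a plan. Let $\alpha_j^k$ be its expected $Y^k_j$. Jensen's inequality and $n\le T/n$ give

$$
\sum_j\alpha_j^k\le\mathbb EF_\pi^k+cT/n.
$$

*Step 2: Plans with bounded costs.* In each block, choose a plan that minimizes

$$
\max_k\big(\mathbb EY_j^k-\alpha_j^k\big)+\frac1n\,\mathbb EY_j^0.
$$

This is a coercive convex function on a finite-dimensional space, so a minimizer exists. Comparison with the conditioned plan gives $\mathbb EY_j^k\le\alpha_j^k+\alpha_j^0/n+c_0$. Consequently,

$$
\sum_j\mathbb EY_j^k\le\mathbb EF_\pi^k+cT/n\le cT. \tag{22}
$$

By the subgradient optimality condition, there is a probability vector $(\xi_k)$ such that the chosen plan also minimizes $\mathbb EY$, where

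$$
Y=\sum_k\xi_kY_j^k+\frac1nY_j^0.
$$

Comparison with the plan $z=0$, $u_t=K_sx_t$ shows that $\mathbb EY\le cn$.

Every history has positive probability, so the plan is optimal after every history. Consider two histories that differ only in their last innovation. By Lemma 1, the continuation of either one can be used after the other at an additional cost of at most $c$. Their conditional expectations of $Y$ thus differ by at most $c$.

The Doob martingale of $Y$ therefore has increments bounded by $c$, and $Y\le cn$ on every path. Since $Y^k_j\ge-c_0n$, it follows that $Y_j^0\le cn^2$. Assumption 3 then gives $0\le Y_j^k+c_0n\le cn^2$ for every $k$. Hence, by (22),

$$
\sum_j\operatorname{Var}Y_j^k\le cn^2\sum_j\big(\mathbb EY_j^k+c_0n\big)\le cn^2T. \tag{23}
$$

*Step 3: Concatenation.* Take the trajectories of the chosen plans inside the blocks, and zero outside them. The defect of this sequence is at most $\sum_j(\|z_j\|+\|z_j^+\|)+cn$. The feedback of Lemma 1 defines a nominal policy $\pi'$ with

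$$
F^k_{\pi'}\le\sum_jY_j^k+cn
$$

on every path. Let $\beta^k$ be the expectation of the right-hand side. Since the blocks are independent, (22) and (23) prove the lemma. $\square$

We can now state the main result.

**Theorem 3:** Let Assumptions 1–3 hold, let $a^0\le MT$, and let $T$ be large.

1. If $a$ is achievable, then $a+cT^{2/3}\mathbf 1$ is certified.
2. If $a$ is certified, then $a+cT^{5/6}\mathbf 1$ is achieved by a controller of the form (11)–(12). If $r=0$, then $a$ itself is achieved.
3. Suppose that $(MT,-\sigma T,\dots,-\sigma T)$ is certified for a fixed $\sigma>0$. Then, with $c$ and the threshold on $T$ also depending on $\sigma$,
$$
P_T-cT^{2/3}\le V_T\le P_T+cT^{5/6}.
$$

**Proof:** Part 1 is Theorem 2.

For part 2, take a solution of (16), and set

$$
R=\varrho+\gamma_1U(\pi),\qquad\lambda^k=\frac1R\max_d\ell^k(\zeta^d).
$$

By (16b),

$$
\ell^k(\zeta^d)+\lambda^k\gamma_1\|\zeta_u^d\|\le\lambda^k\big(R+\gamma_1\|\zeta_u^d\|\big)\le\lambda^ks_d.
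$$

So the normalized responses $\zeta^d/s_d$ satisfy (10). They also satisfy it for all larger prices, because $\gamma_1\|\zeta_u^d\|<s_d$. By (16a),

$$
H^k(\pi)+\lambda^k\big(\varrho+\gamma_1U(\pi)\big)\le a^k. \tag{24}
$$

If $r=0$, then $\lambda^0>0$ and Theorem 1 finishes the proof.

In general, $a^0\le MT$ and coercivity give $U(\pi)\le cT$ and $\|\zeta^d\|\le cT$. Since $R\ge\kappa T$, we have $\lambda^k\le c$. Let $n=\lfloor T^{1/6}\rfloor$, and increase every price by $1/n$. This raises the left-hand side of (24) by at most $cT/n$.

Apply Lemma 2 with the increased prices. As they are at least $1/n$, the resulting $\pi'$ and $\beta$ give $\mathbb E_\mu\Psi\le cn^2\sqrt T$. Theorem 1 then yields

$$
J^k\le a^k+c\big(T/n+n^2\sqrt T\big)\le a^k+cT^{5/6}.
$$

For part 3, recall that the certified vectors form a convex set. Mix a nearly optimal certified vector with the strictly feasible one, giving the latter weight $cT^{-1/6}$. This makes the constraint levels negative enough to absorb the error in part 2, and it increases the cost by at most $cT^{5/6}$. The upper bound follows, and in particular $V_T\le cT$.

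Next, apply part 1 to a nearly optimal policy for (6). Mixing with weight $cT^{-1/3}$ restores the constraint levels to zero, at an additional cost of at most $cT^{2/3}$. This gives the lower bound. $\square$

**Remark 3:** The nominal part of (16) is an ordinary convex multistage stochastic program, and we make no claim about its complexity. It can be restricted to the affine parameterization of [1]. The restricted program has no bilinear terms and imposes no small-gain condition on the nominal response. If the policy in Theorem 2 is affine, so is $\pi^\circ$. The restricted program therefore certifies, up to $O(T^{2/3})$, every guarantee with $a^0\le MT$ that an affine policy achieves.

**Remark 4:** Theorem 3 also characterizes the guarantees against $\mathcal D_{\rm lin}$ alone in two cases:

- Every $\mu_t$ is a point mass.
- $\gamma_2=0$ and the inputs must be nonnegative, in the sense that $h_t^k=\|\min(u,0)\|$ and $a^k=0$ for some $k$.

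In the first case, the replacements in Theorem 2, part 2, change nothing. In the second, $\|\mathbb Eu_t\|=\mathbb E\|u_t\|$ in the nominal scenario, so the linear impulse gives the same bound (20). Outside these cases, we have only the two bounds supplied by Theorem 2, part 2, and Theorem 3, part 2.

### D. The Unconstrained Problem

Let $r=0$. Define $\gamma^\star\in(0,\infty]$ and, for $\gamma_1<\gamma^\star$, the price $\lambda^\star$ by

$$
\frac1{\gamma^\star}=\max_{d\in\mathcal E}\ \inf_{\zeta\in\mathcal Z(d)}\|\zeta_u\|,\qquad
\lambda^\star=\max_{d\in\mathcal E}\ \inf_{\substack{\zeta\in\mathcal Z(d)\\ \gamma_1\|\zeta_u\|<1}}\frac{\ell^0(\zeta)}{1-\gamma_1\|\zeta_u\|}.
$$

Neither depends on the samples. With $f_t(\eta)=h^0_t(\eta)+\lambda^\star\gamma_1\|u\|$ and $\Omega_T=0$, consider the nominal Bellman recursion

$$
\begin{aligned}
Q_t(x,u,w)&=f_t(Cx+Du+w,u)+\Omega_{t+1}(Ax+Bu+Lw),\\
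\Omega_t(x)&=\min_u\ \mathbb E_{e\sim\mu_t}Q_t(x,u,e).
\end{aligned} \tag{25}
$$

Let $\pi^\star$ apply the minimizer of least Euclidean norm in (25) at the predictor state $x_t$.

**Corollary 1:** Let Assumptions 1–3 hold with $r=0$.

1. If $\gamma_1\ge\gamma^\star$, then $\inf_\pi J^0_{\rm lin}(\pi)/T\to\infty$.
2. If $\gamma_1<\gamma^\star$, then $P_T=\Omega_0(x_0)+\lambda^\star\varrho$ and, for large $T$,
$$
P_T-cT^{2/3}\le V_T\le J^0(\pi^\star)\le P_T.
$$

**Proof:** Either version of (16b) forces $\gamma_1\|\zeta^d_u\|/s_d<1$ for every $d$, and hence $\gamma_1<\gamma^\star$. Part 1 thus follows from Theorem 2, part 2, since $M$ is arbitrary.

For part 2, fix $\pi$ and minimize (16) over the responses. The infimum is $H^0(\pi)+\lambda^\star(\varrho+\gamma_1U(\pi))$. Minimizing over $\pi$ gives the formula for $P_T$, and comparison with $u_t=K_sx_t$ gives $P_T\le cT$.

For any $\epsilon>0$, there are $\zeta^d\in\mathcal Z(d)$ with

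$$
\ell^0(\zeta^d)+\lambda^\star\gamma_1\|\zeta_u^d\|\le\lambda^\star+\epsilon.
$$

Adding nonnegative multiples of these responses to an optimal continuation, and using (7), shows that $Q_t$ is $\lambda^\star$-Lipschitz in $w$. With the coupling from the proof of Theorem 1,

$$
f_t(\eta_t)+\Omega_{t+1}(x_{t+1})\le\Omega_t(x_t)+m_t+\lambda^\star\|w_t-e_t^\circ\|,
$$

where $m_t=Q_t(x_t,u_t,e_t^\circ)-\Omega_t(x_t)$ is bounded and has mean zero. Summing over $t$ and applying (14) gives $J^0(\pi^\star)\le P_T$. The lower bound follows from Theorem 2. $\square$

The policy $\pi^\star$ needs no filter, and it is the same for all $\kappa$, $\gamma_2$ and $\gamma_3$. The mismatch affects it only through the input penalty $\lambda^\star\gamma_1\|u\|$.

## V. Analytical Example

Consider the scalar model

$$
x_{t+1}=\tfrac12w_t,\qquad y_t=x_t-u_t+w_t,\qquad x_0=0.
$$

Let each $\mu_t$ be uniform on $\{-1,1\}$, and let $r=0$ and $\gamma_1=\gamma_2=\gamma_3=0$. For $0<\kappa\le1$, take the stage cost

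$$
h^0_t(\eta)=(|y|-1)_++\kappa^{-1}\big(|u|-\tfrac12\big)_+.
$$

Assumptions 1–3 hold with $\ell^0(\eta)=|y|+|u|/\kappa$.

**Proposition 1:** For $T\ge2$, we have $V_T\le\frac32\kappa T$, whereas every affine policy $\mathbf u=\mathbf K\mathbf y+\mathbf p$ has $J^0\ge(T-1)/4$. The ratio is therefore at least $1/(12\kappa)$.

**Proof:** The nominal policy $u_t=x_t$ has zero cost. The impulse response with zero input has $\ell^0(\zeta)=3/2$. Theorem 1 gives the upper bound.

Under an affine policy, $u_t$ is affine in $w_{0:t-1}$. Let $g_t$ be its coefficient of $w_{t-1}$, and let $g=\max_{1\le t<T}|g_t|$. In the nominal scenario, $y_t=e_t+z_t$, where $z_t=x_t-u_t$ is independent of $e_t$. Therefore, for $t\ge1$,

$$
\mathbb E(|y_t|-1)_+\ge\tfrac12\mathbb E|z_t|\ge\tfrac12\big|\mathbb E\,z_te_{t-1}\big|\ge\tfrac12\big(\tfrac12-g\big).
$$

Choose $t$ with $|g_t|=g$, and shift $e_{t-1}$ by $T\kappa/\epsilon$ with probability $\epsilon$. This law belongs to $\mathcal P$. As $\epsilon\to0$, the input penalty at time $t$ adds at least $Tg$ to the nominal cost. Hence

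$$
J^0\ge(T-1)\big(\tfrac14-\tfrac g2\big)+Tg\ge\tfrac{T-1}4.\qquad\square
$$

In this example, one linear controller is nominally optimal and another has the best gain. An affine policy must compromise between them, while (11)–(12) obtains the benefit of both.

## VI. Conclusion

For the uncertainty classes of Section II, one convex program describes the guarantees of all causal policies, up to terms sublinear in the horizon. Nominal control and perturbation rejection are designed separately and are coupled only through the scalar inequalities (16). Without constraints, and below the robustness margin, the answer is nominal control with a 1-norm input penalty.

The error exponents are not claimed to be optimal. The necessity proof uses large impulses and time-varying mismatch, so for bounded disturbances or time-invariant mismatch the program is only known to be sufficient. Exact characterizations remain open for general linear mismatch, for errors measured at the output, and for the full Wasserstein ball around sampled trajectories.
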